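\documentclass[11pt]{article}

\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Di}{\mathcal{D}_i}
\newcommand{\dif}{\,\mathrm{d}}

\title{A short proof of the linear rate of dual coordinate ascent\\ for log smooth losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Logarithmic losses, which arise in linear Poisson regression and in Hawkes processes, have unbounded curvature and fall outside the usual theory of Stochastic Dual Coordinate Ascent (SDCA).
Bompaire, Ga\"{\i}ffas and Bacry \cite{bgb} obtained an explicit linear rate for SDCA on a class of such losses, which they call $\log$ smooth.
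Their argument uses a chain of five scalar inequalities, two of which are supported by plots only.
We give a complete proof of their theorem, with the same assumptions and the same constant, in which one integration replaces this chain.
It shows that the conjugate of each loss satisfies the strong convexity inequality on the segments that end at the dual optimum, with exactly the modulus that the rate requires.
The proximal variant and importance sampling are covered by the same lines.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Fitting a linear model to counts or to event times leads to problems of the form
\begin{equation*}
  \min_{w \in \R^d} \; \psi^\top w + \frac1n \sum_{i=1}^n f_i(w^\top x_i) + \lambda g(w)
  \quad \text{subject to} \quad w^\top x_i > 0 \text{ for all } i.
\end{equation*}
Throughout, $\psi, x_1, \dots, x_n \in \R^d$ and $\lambda > 0$ are given, the constraints are feasible, $g : \R^d \to \R$ is $1$-strongly convex for the Euclidean norm, and each $f_i : (0, +\infty) \to \R$ is convex and tends to $+\infty$ at $0$.
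No such $f_i$ has a Lipschitz derivative.
The following substitute was proposed in \cite{bgb}, the model case being $f(x) = -L \log x$.

\begin{definition}
\label{def:log-smooth}
Let $L > 0$. A convex, differentiable and strictly monotone function $f$ is \emph{$L$-$\log$ smooth} when any two points $x, y$ of its domain satisfy
\begin{equation*}
  L \, |f'(x) - f'(y)| \leq f'(x) f'(y) \, |x - y|.
\end{equation*}
\end{definition}

Denote Fenchel conjugates by a star, put $h_i(u) = f_i^*(-u)$, and let $\Di$ be the interval on which $h_i$ is finite.
The dual problem is to maximize, over $\mathcal{D}_1 \times \dots \times \mathcal{D}_n$, the concave function
\begin{equation}
\label{eq:dual}
  D(\alpha) = - \frac1n \sum_{i=1}^n h_i(\alpha_i) - \lambda g^*(v(\alpha))
  \quad \text{where} \quad
  v(\alpha) = \frac{1}{\lambda n} \sum_{i=1}^n \alpha_i x_i - \frac{1}{\lambda} \psi.
\end{equation}
The main result of \cite{bgb}, restated as Theorem~\ref{th:main} below, is a linear rate for randomized coordinate ascent on $D$, given upper bounds $\beta_i$ on the coordinates of the maximizer $\alpha^*$.

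\paragraph{Related works.}
For gradient-Lipschitz losses, the linear rate of SDCA is due to Shalev-Shwartz and Zhang \cite{sdca, proxsdca}; see \cite{note} for a recent exposition and \cite{zhao} for importance sampling.
One compares the update with a trial step, whose length is chosen so that the strong convexity of $h_i$ cancels a quadratic error term.
Trial steps directed at the optimum appear in the work of Richt\'arik and Tak\'a\v{c} \cite{rt}.
For a $\log$ smooth loss, $h_i$ is $L_i / \beta_i^2$-strongly convex below $\beta_i$, so this scheme applies, but it misses the rate of \cite{bgb} by a factor that can reach the order of $\log(\beta_i / \alpha_i^*)$.
Gaining this factor is the difficulty of the theorem.

The only argument for it that we know is the original one.
It derives in turn a monotonicity inequality, a Bregman inequality and a barycentre inequality for $f_i^*$.
It then carries the logarithmic remainder of the last one through the analysis of an iteration, and finally bounds this remainder with two inequalities in two real variables.
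The proofs of these two are described in \cite{bgb} as very technical and are omitted.

\paragraph{Our contribution.}
We never form the logarithmic remainder.
We write the convexity gap of $h_i$ as one integral of difference quotients of $h_i'$, which are the very quantities that Definition~\ref{def:log-smooth} controls, and we use the bound $\beta_i$ \emph{before} integrating.
The two technical inequalities are thereby replaced by the fact that $1 / (u u')$ decreases in $u, u' > 0$.
The remainder is then a pure square, which cancels exactly.

This shortcut is our only claim to novelty.
The statements and the dual reading of Definition~\ref{def:log-smooth} come from \cite{bgb}, and the trial step comes from \cite{sdca, rt, bgb}.
The integral identity is classical: it is a first-derivative form of the Genocchi--Hermite formula for a second divided difference \cite{deboor}.
Apart from two textbook facts on conjugates, we prove everything that we use.

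\paragraph{Outline.}
Section~\ref{sec:inequality} states the scalar inequality, and Section~\ref{sec:algorithm} gives the algorithm and its rates.
Section~\ref{sec:application}, on which nothing else depends, specializes the argument to the logarithm.
The proofs are in Section~\ref{sec:proofs}.

\section{Strong convexity toward one point}
\label{sec:inequality}

Strong convexity constrains a function on all segments.
The analysis of SDCA needs only those that end at the optimum, and on these the modulus is larger.

\begin{proposition}
\label{prop:star}
Let $f : (0, +\infty) \to \R$ be $L$-$\log$ smooth and tend to $+\infty$ at $0$, and assume that $h(u) = f^*(-u)$ is differentiable.
If $a, b \leq \beta$ are in the domain of $h$ and $s \in [0, 1]$, then
\begin{equation}
\label{eq:star}
  (1 - s) h(a) + s h(b) - h\big((1 - s) a + s b\big) \geq \frac{\mu}{2} \, s (1 - s) (a - b)^2,
\end{equation}
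where, with $R = \beta / b$,
\begin{equation}
\label{eq:mu}
  \mu = 2 L \int_0^1 \frac{\tau \dif \tau}{(b + \tau (\beta - b))^2}
      = \frac{2 L}{b^2} \, \frac{\frac1R + \log R - 1}{(R - 1)^2}.
\end{equation}
For $R = 1$ the last fraction stands for its limit $1/2$.
\end{proposition}

The proof is in Section~\ref{sub:proof-star}.
What matters is that $\mu$ depends neither on $a$ nor on $s$.
When $b$ minimizes the function, an inequality of the form~\eqref{eq:star} is known as strong star-convexity and is closely related to quasi-strong convexity, see \cite{hss, nng}.
Here $b$ will be $\alpha_i^*$, which does not minimize $h_i$.

\section{Linear rates for Shifted SDCA}
\label{sec:algorithm}

Algorithm~\ref{alg:sdca} is the method of \cite{bgb}, written in the dual variable alone, with $e_i$ the $i$th coordinate vector.
An implementation also stores $v(\alpha^{(t)})$ and the primal iterate $\nabla g^*(v(\alpha^{(t)}))$.

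\begin{algorithm}[ht]
\caption{Shifted SDCA \cite{bgb}}
\label{alg:sdca}
\begin{algorithmic}[1]
\Require $\beta_i \in \Di$ and $\alpha_i^{(0)} \in \Di$ with $\alpha_i^{(0)} \leq \beta_i$, for $i = 1, \dots, n$
\For{$t = 1, 2, \dots$}
\State Put $\alpha = \alpha^{(t-1)}$ and draw $i$ uniformly from $\{1, \dots, n\}$, independently of the past \label{line:draw}
\State Choose $\hat u \in \Di$ maximizing $u \mapsto D(\alpha + (u - \alpha_i) e_i)$ \label{line:max}
\State $\alpha^{(t)} \gets \alpha + (\min(\hat u, \beta_i) - \alpha_i) e_i$ \label{line:clip}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{bgb}}]
\label{th:main}
Let each $f_i$ be $L_i$-$\log$ smooth with a differentiable conjugate, and let $g$ be $1$-strongly convex.
Let $\alpha^*$ maximize $D$, and let the bounds $\beta_i \in \Di$ satisfy $R_i = \beta_i / \alpha_i^* \geq 1$.
Then for every $t \geq 0$ the iterates of Algorithm~\ref{alg:sdca} obey
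\begin{equation*}
  \E [D(\alpha^*) - D(\alpha^{(t)})]
  \leq \Big( 1 - \frac{\min_i \sigma_i}{n} \Big)^t \big( D(\alpha^*) - D(\alpha^{(0)}) \big),
\end{equation*}
where
\begin{equation}
\label{eq:sigma}
  \sigma_i = \bigg( 1 + \frac{\|x_i\|^2 {\alpha_i^*}^2}{2 \lambda n L_i} \,
  \frac{(R_i - 1)^2}{\frac{1}{R_i} + \log R_i - 1} \bigg)^{-1}
\end{equation}
and the last fraction stands for its limit $2$ when $R_i = 1$.
\end{theorem}

We prove this in Section~\ref{sub:proof-main}, together with the two variants that follow.

\subsection{Proximal variant}

Given the current iterate $\alpha$, put $w = \nabla g^*(v(\alpha))$, $K_i = \|x_i\|^2 / (\lambda n)$ and
\begin{equation}
\label{eq:model}
  q_i(u) = h_i(\alpha_i) - h_i(u) - (u - \alpha_i) \, x_i^\top w - \frac{K_i}{2} (u - \alpha_i)^2.
\end{equation}
The proximal variant takes for $\hat u$, at Line~\ref{line:max}, the maximizer of $q_i$.
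Up to a constant, $q_i(u)$ equals $-h_i(u) - \frac{\lambda n}{2} \| w + (\lambda n)^{-1} (u - \alpha_i) x_i \|^2$, so this is the Shifted Prox-SDCA of \cite{bgb}.

\subsection{Importance sampling}

The index at Line~\ref{line:draw} may also be drawn from any fixed probability vector $\rho$.

\begin{theorem}
\label{th:sampling}
Under the assumptions of Theorem~\ref{th:main}, Algorithm~\ref{alg:sdca} and its proximal variant, run with $i \sim \rho$, satisfy
\begin{equation*}
  \E [D(\alpha^*) - D(\alpha^{(t)})] \leq (1 - \theta)^t \big( D(\alpha^*) - D(\alpha^{(0)}) \big)
  \quad \text{where} \quad \theta = \min_i \rho_i \sigma_i.
\end{equation*}
\end{theorem}

Theorem~\ref{th:main} is the case $\rho_i = 1/n$.
Taking $\rho_i$ proportional to $\sigma_i^{-1}$ gives $\theta = (\sum_i \sigma_i^{-1})^{-1}$, which is \cite[Theorem~2]{bgb}.

\section{Application to logarithmic losses}
\label{sec:application}

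In Poisson regression and Hawkes processes the losses are $-L \log x$, and $h(u) = -L \log u$ up to a constant.
With $L = 1$, $b = 1$ and $a = z > 0$, the identity~\eqref{eq:identity} from the proof of Proposition~\ref{prop:star} becomes
\begin{equation*}
  \log \Big( 1 - s + \frac{s}{z} \Big) + s \log z
  = s (1 - s) (z - 1)^2 \int_0^1
  \frac{\tau \dif \tau}{\big( 1 + \tau (z - 1) \big) \big( 1 + \tau (1 - s) (z - 1) \big)}.
\end{equation*}
Although we do not need them, the two inequalities left unproved in \cite{bgb} can be read off this formula.
First, the integrand decreases in $z$, hence so does the left side divided by $(z - 1)^2$.
Second, for $z \geq 1$ the integrand is smallest at $s = 0$, so the left side is at least $s (1 - s) (\frac1z + \log z - 1)$.
Letting $s \to 0$ with $z = \beta > 1$ also shows that the constant~\eqref{eq:mu} cannot be increased.
Liao and Berg \cite{liao} use a similar monotonicity to bound the Jensen gap of the logarithm; they expand around the mean, whereas we integrate from the endpoint $b$.

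\section{Conclusion}

The constant~\eqref{eq:sigma} is the familiar SDCA ratio $\mu_i / (\mu_i + K_i)$.
The only change from the gradient-Lipschitz theory is that $\mu_i$ is a weighted average of the curvature bound $L_i / u^2$ over $[\alpha_i^*, \beta_i]$, in place of its minimum.
This average produces the logarithm in the rate.

\section{Proofs}
\label{sec:proofs}

We recall two standard facts, then prove Proposition~\ref{prop:star} and deduce both theorems from it.

\subsection{Preliminaries}

For a closed proper convex function $f$, one has $x \in \partial f^*(y)$ if and only if $y \in \partial f(x)$ \cite[Theorem~23.5]{rock}.
Extended by $+\infty$ on $(-\infty, 0]$, the function $f$ of Proposition~\ref{prop:star} is closed, so at each interior point $u$ of the domain of $h$,
\begin{equation}
\label{eq:inverse}
  -h'(u) > 0 \quad \text{and} \quad f'(-h'(u)) = -u.
\end{equation}
This domain lies in $(0, +\infty)$.
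Indeed, $f'$ is negative and $1 / f'$ is Lipschitz by Definition~\ref{def:log-smooth}, so $f(x) \to -\infty$ as $x \to +\infty$, and $h(u) = +\infty$ for $u \leq 0$.

Since $g$ is $1$-strongly convex, $g^*$ is convex and finite with a $1$-Lipschitz gradient \cite[Proposition~12.60]{rw}.
Thus for all $v, v' \in \R^d$,
\begin{equation}
\label{eq:g}
  0 \leq g^*(v') - g^*(v) - \nabla g^*(v)^\top (v' - v) \leq \tfrac12 \|v' - v\|^2.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:star}}
\label{sub:proof-star}

Let $u \neq u'$ be interior points of the domain of $h$, and apply Definition~\ref{def:log-smooth} at $-h'(u)$ and $-h'(u')$.
By~\eqref{eq:inverse}, and because $h'$ is nondecreasing, it reads
\begin{equation}
\label{eq:slope}
  \frac{h'(u) - h'(u')}{u - u'} \geq \frac{L}{u u'}.
\end{equation}
We may assume that $a \neq b$ and $0 < s < 1$.
Put $m = (1 - s) a + s b$, and for any number $u$ write $u_\tau = b + \tau (u - b)$.
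For $u \in \{a, m\}$ we have $h(u) - h(b) = (u - b) \int_0^1 h'(u_\tau) \dif \tau$.
Since $m - b = (1 - s)(a - b)$ and $a_\tau - m_\tau = \tau s (a - b)$, this gives
\begin{align}
  (1 - s) h(a) + s h(b) - h(m)
  &= (1 - s) (a - b) \int_0^1 \big( h'(a_\tau) - h'(m_\tau) \big) \dif \tau \nonumber \\
  &= s (1 - s) (a - b)^2 \int_0^1 \frac{h'(a_\tau) - h'(m_\tau)}{a_\tau - m_\tau} \, \tau \dif \tau.
  \label{eq:identity}
\end{align}
As $a, m \leq \beta$, both $a_\tau$ and $m_\tau$ lie in $(0, \beta_\tau]$.
By~\eqref{eq:slope}, the quotient in~\eqref{eq:identity} is therefore at least $L / \beta_\tau^2$ for $0 < \tau < 1$, which proves~\eqref{eq:star}.
The closed form in~\eqref{eq:mu} is immediate for $R = 1$.
For $R > 1$, substitute $z = \beta_\tau / b$ and use $\int_1^R (z - 1) z^{-2} \dif z = \frac1R + \log R - 1$.
\qed

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:sampling}}
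\label{sub:proof-main}

Let $\mu_i$ be the constant~\eqref{eq:mu} for $L = L_i$, $b = \alpha_i^*$ and $\beta = \beta_i$.
Then~\eqref{eq:sigma} says that $\sigma_i = \mu_i / (\mu_i + K_i)$, that is, $\mu_i (1 - \sigma_i) = K_i \sigma_i$.
The interval $I_i = \Di \cap (0, \beta_i]$ contains $\alpha_i^*$ and the $i$th coordinate of every iterate.

Fix $\alpha = \alpha^{(t-1)}$, let $w$ and $q_i$ be as in~\eqref{eq:model}, and let $\Delta_i$ be the increase of $D$ at step $t$ if $i$ is drawn.
By the upper bound in~\eqref{eq:g}, replacing $\alpha_i$ with $u$ increases $n D$ by at least $q_i(u)$.
A concave function of one variable is nondecreasing to the left of a maximizer $\hat u$, so $\min(\hat u, \beta_i)$ maximizes it over $I_i$.
Hence, for both variants of the algorithm,
\begin{equation*}
  n \Delta_i \geq q_i(u) \quad \text{for all } u \in I_i.
\end{equation*}
Taking $u = \alpha_i$ shows that $\Delta_i \geq 0$.
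Now take $u = \alpha_i + \sigma_i \delta_i$ with $\delta_i = \alpha_i^* - \alpha_i$.
Proposition~\ref{prop:star}, with $a = \alpha_i$ and $s = \sigma_i$, gives
\begin{equation*}
  n \Delta_i \geq \sigma_i \big( h_i(\alpha_i) - h_i(\alpha_i^*) - \delta_i \, x_i^\top w \big)
  + \frac{\sigma_i \delta_i^2}{2} \underbrace{\big( \mu_i (1 - \sigma_i) - K_i \sigma_i \big)}_{= \, 0}.
\end{equation*}
Divide by $n \sigma_i$, sum over $i$, and use the lower bound in~\eqref{eq:g}:
\begin{equation*}
  \sum_{i=1}^n \frac{\Delta_i}{\sigma_i}
  \geq \frac1n \sum_{i=1}^n \big( h_i(\alpha_i) - h_i(\alpha_i^*) \big)
       - \lambda \, w^\top \big( v(\alpha^*) - v(\alpha) \big)
  \geq D(\alpha^*) - D(\alpha).
\end{equation*}
Since $\Delta_i \geq 0$ and $\rho_i \geq \theta / \sigma_i$, the expected increase $\sum_i \rho_i \Delta_i$, given the past, is at least $\theta (D(\alpha^*) - D(\alpha))$.
Therefore
\begin{equation*}
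  \E [D(\alpha^*) - D(\alpha^{(t)})] \leq (1 - \theta) \, \E [D(\alpha^*) - D(\alpha^{(t-1)})].
\end{equation*}
Induction on $t$ proves Theorem~\ref{th:sampling}, and $\rho_i = 1/n$ gives Theorem~\ref{th:main}.
\qed

\end{document}
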